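# With exact posterior draws, Fisher-SGD is locally at most twice as fast as EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-SGD (Baey et al., 2023) maximizes the likelihood of a latent variable model by stochastic gradient steps, preconditioned with an estimate of the Fisher information. We determine the best local speed that tuning can give it. We consider regular, well-specified models with $N\to\infty$ independent observations. Posterior draws are exact and bounded in number per iteration, and the step sizes lie in $[0,1]$, beginning with a unit step. Let $m>0$ be the largest ratio of missing to observed information. From starting points near the true parameter and outside a thin set, reaching statistical precision costs $\log N/(2\log(1/\rho))+O(1)$ draws per individual, where
$$\rho=\frac{m}{1+m}\quad(m\le1),\qquad \rho=1-\frac{2}{(1+\sqrt m)^2}\quad(m>1).$$
The lower bound holds for all adaptive tunings, and a constant step attains it. The gain over the rate of EM is thus less than two, and there is no gain when $m\le1$. We also prove a global finite-sample lower bound in a Gaussian model. Two changes break the limit. Separating the averaging weight from the step size reduces the local cost to $O(\log N/\log\log N)$. In the Gaussian model with $m\ge80$, an over-relaxed Markov kernel gives a local square-root acceleration.

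## 1 Introduction

Mixtures, mixed-effects models and many other statistical models involve variables that are never observed. Their likelihood is an integral, which must usually be maximized by iteration. The reference method is the EM algorithm (Dempster et al., 1977), together with its stochastic versions (Delyon et al., 1999). Its local rate is the largest fraction of missing information, so it is slow when the latent variables carry most of the information.

Newton-type methods are the classical remedy. The Hessian can be replaced by the outer product of the individual scores (Berndt et al., 1974; Meilijson, 1989), or estimated by simulation (Gu and Kong, 1998; Cai, 2010). Fisher-SGD, introduced by Baey et al. (2023), combines these ideas through the estimate of Delattre and Kuhn (2019). Its authors bound the smallest gradient norm along a run in terms of assumed bounds on the eigenvalues of the preconditioner. They also propose a three-phase schedule for the step sizes. Their bounds do not say how much the preconditioner gains, or how much a better schedule could gain.

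Related work does not settle this either. Kunstner et al. (2019) describe failures of empirical Fisher preconditioning far from the optimum or under misspecification, neither of which occurs here. Frazier et al. (2026), Lee et al. (2026) and Mendes (2026) analyze the computational error of simulated-score algorithms with prescribed decreasing steps. The closest observations that we know are that simulation noise inflates an outer product of scores (McFadden and Train, 2000), and that doubling the EM step roughly halves the number of iterations (Lange, 1995). The second concerns constant steps. With a fixed preconditioner, occasional long steps do far better than any constant step (Young, 1953; Altschuler and Parrilo, 2023).

In this paper, we compute the optimal local rate of Fisher-SGD with exact draws, over all step sizes in $[0,1]$ and all bounded Monte Carlo sample sizes. The tuning may even use knowledge of the solution. The obstacle is that one number sets both the length of the step and the amount of fresh noise in the preconditioner. An isolated step can be much longer than an EM step, but we show that it must be paid for by short steps beforehand. We then show that the limit disappears if these two roles are separated, and that it can fail for Markov kernels.

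Section 2 describes the models. Section 3 recalls the algorithm and states the results. Section 4 gives numerical values of the rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Missing information in latent variable models

### 2.1 Description of the models

Let $(Y_i,Z_i)$, $1\le i\le N$, be independent with density $f(\cdot,\cdot;\theta^*)$, where $f$ is positive and differentiable in $\theta\in\mathbb R^d$. Only the values $y_i$ of the $Y_i$ are observed. Write $g(y;\theta)$ for the marginal density and $p_\theta(\cdot\mid y)$ for the posterior. The complete and observed scores are
$$S(y,z;\theta)=\nabla_\theta\log f(y,z;\theta),\qquad s(y;\theta)=\nabla_\theta\log g(y;\theta).$$
Let $\Sigma(y;\theta)$ be the covariance of $S(y,Z;\theta)$ under $p_\theta(\cdot\mid y)$. The observed and missing information matrices are
$$I_{\rm obs}=\mathbb E[s(Y;\theta^*)s(Y;\theta^*)^\top],\qquad I_{\rm mis}=\mathbb E[\Sigma(Y;\theta^*)].$$

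**Assumption 2.1.** There are an open ball $U$ centered at $\theta^*$ and a function $H$ with $\mathbb EH(Y)^4<\infty$ such that the following hold.

1. For all $y$ and $\theta\in U$, under $Z\sim p_\theta(\cdot\mid y)$, the vector $S(y,Z;\theta)$ has mean $s(y;\theta)$, and its norm has fourth moment at most $H(y)^4$.
2. On $U$, the map $s(y;\cdot)$ is differentiable with $\|\nabla s(y;\cdot)\|\le H(y)$. The maps $\nabla s(y;\cdot)$ and $\Sigma(y;\cdot)$ are $H(y)^2$-Lipschitz.
3. We have $\mathbb Es(Y;\theta^*)=0$, $I_{\rm obs}=-\mathbb E\nabla s(Y;\theta^*)\succ0$ and $I_{\rm mis}\ne0$.

### 2.2 Example

The simplest mixed-effects model is the random intercept model with known variances,
$$Z_i\sim\mathcal N(\theta,\lambda),\qquad Y_i\mid Z_i\sim\mathcal N(Z_i,1-\lambda),\qquad 0<\lambda<1.\tag{1}$$
Its posterior is Gaussian, with mean $\mu_i(\theta)=\theta+\lambda(y_i-\theta)$ and variance $\lambda(1-\lambda)$. Assumption 2.1 holds with $I_{\rm obs}=1$ and $I_{\rm mis}=(1-\lambda)/\lambda$. The maximum likelihood estimate is $\bar y$.

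### 2.3 Maximum likelihood and the rate of EM

A bar denotes an average over individuals. With probability tending to one, $\theta\mapsto\theta+I_{\rm obs}^{-1}\bar s(\theta)$ is a $\frac12$-contraction of a small ball around $\theta^*$. Its fixed point $\hat\theta$ is the consistent root of the likelihood equation, and $\hat\theta-\theta^*=O_P(N^{-1/2})$.

We use the norm $|x|=(x^\top I_{\rm obs}x)^{1/2}$, so that $\sqrt N|\theta-\hat\theta|$ is a distance in standard errors. Let $m$ be the largest eigenvalue of $I_{\rm obs}^{-1}I_{\rm mis}$. Let $P$ be the projection on its eigenspace, orthogonal for this norm. Set $\lambda=1/(1+m)$, which agrees with the notation in (1).

The largest fraction of missing information is $1-\lambda$, which is the classical local rate of EM. At that rate, dividing an error by $\sqrt N$ takes
$$K_N^{\rm EM}=\frac{\log N}{2\log(1/(1-\lambda))}$$
iterations. Our comparisons with EM refer to this count, not to the cost of an E or M step.

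## 3 Optimal tuning of Fisher-SGD

### 3.1 Description of the algorithm

**Algorithm 1.** Given $\theta_0$, repeat for $k=1,2,\dots$:

1. For each $i$, draw $M_k$ values from $p_{\theta_{k-1}}(\cdot\mid y_i)$. Let $J_i^k$ be the average of $S(y_i,\cdot\,;\theta_{k-1})$ over them.
2. Set $\Delta_i^k=(1-\beta_k)\Delta_i^{k-1}+\beta_kJ_i^k$.
3. Set $v_k=\frac1N\sum_iJ_i^k$ and $I_k=\frac1N\sum_i\Delta_i^k(\Delta_i^k)^\top$.
4. Set $\theta_k=\theta_{k-1}+\gamma_kI_k^{-1}v_k$, using a pseudo-inverse if $I_k$ is singular.

*Fisher-SGD is the case $\beta_k=\gamma_k$.* Baey et al. take $M_k=1$. The cost after $k$ iterations is $n_k=M_1+\dots+M_k$ draws per individual.

**Assumption 3.1.** There is a filtration $(\mathcal F_k)$, with the data in $\mathcal F_0$, such that the following hold.

1. The integer $M_k\ge1$ is $\mathcal F_{k-1}$-measurable.
2. The draws of iteration $k$ are $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, they are independent with the stated laws.
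3. The numbers $\beta_k,\gamma_k\in[0,1]$ are $\mathcal F_k$-measurable, and $\beta_1=1$.

The step size may therefore depend on $N$, $\theta^*$, $\hat\theta$ and the current draws. The range $[0,1]$ is the one assumed by Baey et al. The condition $\beta_1=1$ means that we count from a unit step, such as the first step of their heating phase. We do not analyze their regularized pre-heating phase.

### 3.2 Theoretical results

Define
$$(\gamma^*,\rho)=\begin{cases}\left(1,\ \dfrac m{1+m}\right)&\text{if }m\le1,\\[2mm] \left(\dfrac2{1+\sqrt m},\ 1-\dfrac2{(1+\sqrt m)^2}\right)&\text{if }m>1,\end{cases}\qquad K_N=\frac{\log N}{2\log(1/\rho)}.$$

#### 3.2.1 First case: exact draws

**Theorem 3.2.** Under Assumption 2.1, there is a constant $C_0$, depending only on the model, with the following property. Fix $\bar M\ge1$ and a point $\theta_0$ such that
$$D:=|P(\theta_0-\theta^*)|>C_0\bar M\,|\theta_0-\theta^*|^2.\tag{2}$$
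For each $N$, run Fisher-SGD with any tuning that satisfies Assumption 3.1 and $M_k\le\bar M$. Then, for every $t\ge0$,
$$\limsup_{N\to\infty}\ \mathbb P\Big(\exists k:\ n_k\le K_N-t\ \text{ and }\ \sqrt N\,|\theta_k-\hat\theta|<\tfrac D4\rho^{-t}\Big)\le\frac{C_0\rho^t}{D}.$$

The proof is in Appendix A.3. The points excluded by (2) have Lebesgue density zero at $\theta^*$. When $d=1$, condition (2) holds at every $\theta_0\ne\theta^*$ close enough to $\theta^*$.

The next result shows that the bound is sharp up to an additive constant.

**Theorem 3.3.** Under Assumption 2.1, let $\theta_0$ be close enough to $\theta^*$. Run Fisher-SGD with $M_k=1$, $\gamma_1=1$ and $\gamma_k=\gamma^*$ for $2\le k\le K=\lceil K_N\rceil$. Then $\sqrt N(\theta_K-\hat\theta)=O_P(1)$. If the run continues with $\gamma_{K+j}=1/j$, then for every $\eta>0$,
$$\lim_{n\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sqrt N\,|\theta_{K+n}-\hat\theta|+\|I_{K+n}-I_{\rm obs}\|>\eta\Big)=0.\tag{3}$$

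The proof is in Appendix A.4.

We can now compare with EM. For $m>1$, we have $1/\rho=1+2/(m+2\sqrt m-1)$, which lies strictly between $1+1/m$ and $(1+1/m)^2$. Hence
$$1\le K_N^{\rm EM}/K_N<2.$$
The ratio equals one exactly when $m\le1$, and it tends to two as $m\to\infty$.

The proofs show that $I_k$ is close to $I_{\rm obs}+u_kI_{\rm mis}$, and that the slowest component of the error is multiplied by approximately $q_k$, where
$$u_k=(1-\beta_k)^2u_{k-1}+\frac{\beta_k^2}{M_k},\qquad q_k=1-\frac{\gamma_k}{1+mu_k}.\tag{4}$$
The lower bound does not hold step by step. For large $m$, if $u_{k-1}\approx0$, $M_k=1$ and $\beta_k=\gamma_k=m^{-1/2}$, then $1-q_k\approx1/(2\sqrt m)$. This is worth about $\sqrt m/2$ EM steps. Lemma A.1 shows that, nevertheless, $q_1\cdots q_k\ge\rho^{n_k}$ for every tuning of Fisher-SGD.

In model (1), the factor two also appears in a bound valid for finite $N$ and arbitrarily distant starting points.

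**Theorem 3.4.** In model (1), fix $N\ge9$ and any data. Run Fisher-SGD under Assumption 3.1, with $M_k=1$ and each $\gamma_k$ being $\mathcal F_{k-1}$-measurable. Let $r>0$ and $\theta_0$ satisfy $\Lambda:=\log(|\theta_0-\bar y|/r)\ge1$. Then $\tau=\inf\{k:|\theta_k-\bar y|\le r\}$ satisfies
$$\mathbb E\tau\ge\frac{\Lambda}{\alpha+4\Lambda\alpha^2},\qquad\text{where }\alpha=\frac{2(1+\nu)}{m(1-8/N)},\quad \nu=\frac{\sqrt{m/N}}{r}.$$

The proof is in Appendix A.5. When $1/N$, $\nu$ and $\Lambda/m$ are small, the bound is close to $m\Lambda/2$. In this model EM needs exactly $\lceil\Lambda/\log(1+1/m)\rceil\approx m\Lambda$ iterations.

#### 3.2.2 Second case: draws from a kernel

Baey et al. also allow each exact draw to be replaced by one transition of a Markov kernel. Theorem 3.2 cannot extend to all such kernels, even if they are reversible and geometrically ergodic. In model (1), consider the over-relaxed kernel of Adler (1981),
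$$z_i^k=\mu_i(\theta_{k-1})-\tfrac12\big(z_i^{k-1}-\mu_i(\theta_{k-1})\big)+\sqrt{\tfrac34\lambda(1-\lambda)}\ \zeta_i^k,\tag{5}$$
where the $\zeta_i^k$ are independent standard Gaussian variables. Draw the $z_i^0$ independently from $p_{\theta_0}(\cdot\mid y_i)$.

**Proposition 3.5.** In model (1), let $\lambda\le1/81$ and $\varrho=1-\sqrt\lambda$. There is $\gamma\in[1/3,1]$ such that Fisher-SGD with kernel (5), $\gamma_1=1$ and $\gamma_k=\gamma$ for $k\ge2$ satisfies
$$\sqrt N(\theta_K-\hat\theta)=O_P(1),\qquad K=\Big\lceil\frac{\log N}{2\log(1/\varrho)}\Big\rceil,$$
for every $\theta_0$ close enough to $\theta^*$.

The proof is in Appendix A.6. The cost is of order $\sqrt m\log N$, against $m\log N$ with exact draws. The lag of the chain acts as the momentum of the heavy ball method (Polyak, 1964).

### 3.3 Consequences for the implementation

With exact draws, the unit steps of the heating phase have the optimal local rate when $m\le1$. When $m>1$, the shorter step $\gamma^*$ is faster. A much larger gain comes from separating $\beta_k$ from $\gamma_k$. This needs no extra computation and no knowledge of $m$, and $I_k$ remains a sum of outer products.

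**Theorem 3.6.** Under Assumption 2.1, let $\theta_0$ be close enough to $\theta^*$ and let $c>1/2$. Run Algorithm 1 with $M_k=1$, $\beta_k=1/k$ and $\gamma_k=1$ up to
$$K=\lceil c\log N/\log\log N\rceil.$$
Then $\sqrt N(\theta_K-\hat\theta)=O_P(1)$. If the run continues with $\beta_{K+j}=\gamma_{K+j}=1/j$, then (3) holds.

The proof is in Appendix A.4. The mechanism is related to Hessian averaging in stochastic Newton methods (Na et al., 2023). Here the averaging removes the bias $u_kI_{\rm mis}$.

## 4 Numerical values

The table evaluates the formulas above and involves no simulation. The last three columns give the first $k$ at which $(1-\lambda)^k$, $\rho^k$ and $\prod_{j\le k}m/(m+j)$ fall below $10^{-3}$. The last product is that of the factors $q_j$ for the tuning of Theorem 3.6.

| $\lambda$ | $\gamma^*$ | $\rho$ | $K_N^{\rm EM}/K_N$ | EM | Fisher-SGD, lower bound | Separate weights |
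|---|---|---|---|---|---|---|
| 0.5 | 1 | 1/2 | 1 | 10 | 10 | 6 |
| 0.2 | 2/3 | 7/9 | 1.13 | 31 | 28 | 10 |
| 0.1 | 1/2 | 7/8 | 1.27 | 66 | 52 | 13 |
| 0.01 | 0.183 | 0.983 | 1.67 | 688 | 411 | 39 |

## 5 Conclusion

We have found the optimal local rate of Fisher-SGD for independent observations and exact draws. Tuning gains less than a factor of two over EM, because the same sequence drives the parameter and the preconditioner. Using two sequences removes this limit. Our lower bounds do not cover Markov kernels or dependent data such as block models. Proposition 3.5 shows that an extension to kernels must depend on their autocorrelations.

## Appendix A. Proofs of the theorems

### A.1 The scalar problem

The main step is a dissipation inequality in the sense of Willems (1972), with an explicit storage function.

**Lemma A.1.** For each $m>0$ there is $a\ge1$ such that $\psi(u)=(1+mu)/(a+mu)$ has the following property. For all $u\ge0$, $\gamma\in[0,1]$ and $M\ge1$, with $u'=(1-\gamma)^2u+\gamma^2/M$,
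$$\Big(1-\frac\gamma{1+mu'}\Big)\psi(u')\ge\rho^M\psi(u).\tag{6}$$
Consequently, if $\beta_k=\gamma_k$ for all $k$ and $\gamma_1=1$, then $\pi_k:=q_1\cdots q_k\ge\rho^{n_k}$.

*Proof.* Put
$$w=mu,\quad w'=mu',\quad t=1-\gamma,\quad h=\gamma/M,\quad \kappa=1/\rho-1,\quad r=\frac{w+a}{w+1}\in[1,a].$$
The left side of (6) is $(t+w')/(a+w')$, and $\psi(u)=1/r$. Since $\rho^{-M}\ge1+M\kappa$, it suffices to prove that
$$Q:=(1+M\kappa)\,r\,(t+w')-(a+w')\ge0.$$
Using $t+\gamma=1$, we have
$$t+w'=(1+w)t^2+t\gamma+\tfrac mM\gamma^2,\qquad a+w'=(a+w)t^2+2at\gamma+(a+\tfrac mM)\gamma^2.$$
It follows that
$$Q/M=\kappa(w+a)t^2+\big[(1+M\kappa)r-2a\big]th+\big[(r-1)m+M(\kappa rm-a)\big]h^2.\tag{7}$$

If $m\le1$, take $a=1$. Then $r=1$ and $\kappa=1/m\ge1$, so all three coefficients are nonnegative.

If $m=b^2$ with $b>1$, take
$$c=\frac{3b-1}{b+1},\qquad a=\frac{bc}{2b-1}=1+\frac{(b-1)^2}{(b+1)(2b-1)}.$$
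Then $1<r\le a\le c\le c^2$. Also $\kappa=2/(b^2+2b-1)$, and
$$\kappa m-a=\frac{b(b-1)^3}{(b^2+2b-1)(b+1)(2b-1)}>0.$$
The coefficients in (7) are therefore nondecreasing in $M$. As $t,h\ge0$, it suffices to show that the quadratic form with $M=1$ is positive semidefinite.

Set $x=r/\rho$ and use $w+a=(a-1)r/(r-1)$. The form becomes
$$\frac{(1-\rho)(a-1)x}{\rho x-1}\,t^2+(x-2a)\,th+(mx-m-a)\,h^2.$$
Its first coefficient is positive. So it is positive semidefinite if the left side of the following identity is nonnegative:
$$4(1-\rho)(a-1)x(mx-m-a)-(\rho x-1)(x-2a)^2=\Big(x-\frac{2b}{2b-1}\Big)^2(c^2-\rho x).$$
The identity holds because both sides expand to
$$-\rho x^3+\frac{22b^4+9b^3-9b^2+3b-1}{(b+1)^3(2b-1)}x^2-\frac{4b(19b^5+19b^4-12b^3-6b^2+5b-1)}{(b+1)^4(2b-1)^2}x+4a^2.$$
Since $\rho x=r\le c^2$, this proves (6).

When $\gamma_1=1$, the value of $u_0$ is irrelevant, so take $u_0=1$. We have $u_k\le1$, and $\psi$ is nondecreasing. Multiplying the inequalities (6) gives $\pi_k\ge\rho^{n_k}\psi(1)/\psi(u_k)\ge\rho^{n_k}$. ∎

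### A.2 Linearization, uniformly over tunings

As long as $I_k$ is invertible, Algorithm 1 commutes with invertible linear changes of parameter. We may thus assume $I_{\rm obs}=\mathrm{Id}$. In A.2–A.4, $C$ denotes constants that depend only on the model. Put
$$e_k=\theta_k-\hat\theta,\qquad \ell=\lceil\log^2N\rceil,\qquad\delta=N^{-1/3}.$$
The weights $c_{jk}=\beta_j\prod_{j<l\le k}(1-\beta_l)$, $1\le j\le k$, sum to one. They satisfy $\Delta_i^k=\sum_jc_{jk}J_i^j$ and $u_k=\sum_jc_{jk}^2/M_j\le1$. Define
$$E_k=\sum_{j\le k}c_{jk}|e_{j-1}|,\qquad A_k=\mathrm{Id}+u_kI_{\rm mis},\qquad L_k=\mathrm{Id}-\gamma_kA_k^{-1}.$$
Then $\|L_k\|=q_k\le1-\lambda\gamma_k$ and $PL_k=q_kP$. Finally, let $\chi_k=\mathbf 1\{\theta_{k-1}\in U\}$ and $\xi_i^k=\chi_k(J_i^k-s(y_i;\theta_{k-1}))$. The averages of these errors satisfy
$$\mathbb E[\bar\xi^k\mid\mathcal F_{k-1}]=0,\qquad\mathbb E[|\bar\xi^k|^2\mid\mathcal F_{k-1}]\le\overline{H^2}/N.\tag{8}$$

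**Lemma A.2.** Under Assumptions 2.1 and 3.1, there are $r_0>0$, depending only on the model, and events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ uniformly over tunings, with the following property. Suppose $|\theta_0-\theta^*|\le r_0$ and $N$ is large. On $\Omega_N$ we have $|\hat\theta-\theta^*|\le\delta$ and, for $1\le k\le\ell$,
$$|\bar\xi^k|\le\delta,\qquad\|I_k^{-1}\|\le2,\qquad\|I_k-A_k\|\le\varepsilon_k:=C(E_k+|e_{k-1}|+\delta),$$
$$e_k=L_ke_{k-1}+\gamma_k(R_k+I_k^{-1}\bar\xi^k),\qquad|R_k|\le\varepsilon_k|e_{k-1}|,\tag{9}$$
$$|e_k|\le(1-\tfrac\lambda2\gamma_k)|e_{k-1}|+2\gamma_k|\bar\xi^k|,\qquad\sum_{j\le\ell}\gamma_j|e_{j-1}|\le C(|e_0|+\ell\delta).\tag{10}$$

*Proof.* For arrays of vectors, write $\langle x,x'\rangle=\frac1N\sum_ix_i(x'_i)^\top$. Let $s_i^*=s(y_i;\theta^*)$. For $1\le k\le\ell$ and $1\le j<k$, consider
$$\langle s^*,s^*\rangle-\mathrm{Id},\quad\nabla\bar s(\theta^*)+\mathrm{Id},\quad\bar\Sigma(\theta^*)-I_{\rm mis},\quad\overline{H^2}-\mathbb EH^2,$$
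$$\bar\xi^k,\quad\langle s^*,\xi^k\rangle,\quad\langle\xi^j,\xi^k\rangle,\quad\langle\xi^k,\xi^k\rangle-\chi_k\bar\Sigma(\theta_{k-1})/M_k.$$
Each is an average of $N$ centered independent terms, conditionally on $\mathcal F_{k-1}$ in the second line. By Assumption 2.1, each has second moment at most $C/N$.

Let $\Omega_N$ be the event that all these quantities have norm at most $\delta$, that $\bar s(\hat\theta)=0$, and that $|\hat\theta-\theta^*|\le\delta$. Chebyshev's inequality gives $\mathbb P(\Omega_N^c)\le C\ell^2N^{-1/3}+o(1)$, where the last term concerns only $\hat\theta$.

Work on $\Omega_N$, and suppose inductively that $|e_0|,\dots,|e_{k-1}|\le2r_0$. For small $r_0$ and large $N$, the corresponding iterates lie in $U$. Taylor's formula at $\hat\theta$ gives
$$|\bar s(\theta_{k-1})+e_{k-1}|\le C(|e_{k-1}|+\delta)|e_{k-1}|.$$
For $j\le k$, the array $s^*+\xi^j$ has root mean square at most $C$. Its difference from $J^j$ has root mean square at most $C(|e_{j-1}|+\delta)$. By the Cauchy–Schwarz inequality and the Lipschitz property of $\Sigma$, for $j,l\le k$,
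$$\big\|\langle J^j,J^l\rangle-\mathrm{Id}-\mathbf 1_{j=l}I_{\rm mis}/M_j\big\|\le C(|e_{j-1}|+|e_{l-1}|+\delta).$$
Since $I_k=\sum_{j,l}c_{jk}c_{lk}\langle J^j,J^l\rangle$, we obtain $\|I_k-A_k\|\le C(E_k+\delta)$. This step is deterministic, so the weights may depend on the draws.

For small $r_0$ the last bound is at most $1/2$. As $A_k\succeq\mathrm{Id}$, we get $\|I_k^{-1}\|\le2$ and $\|I_k^{-1}-A_k^{-1}\|\le2\|I_k-A_k\|$. Hence (9) holds with
$$R_k=(A_k^{-1}-I_k^{-1})e_{k-1}+I_k^{-1}(\bar s(\theta_{k-1})+e_{k-1}).$$
The constants do not depend on $r_0$, so we can choose $r_0$ such that $\varepsilon_k\le\lambda/2$ for large $N$. This gives the first part of (10). It implies $|e_k|\le2r_0$ once $\delta\le\lambda r_0/2$, which closes the induction. Summing the first part of (10) gives the second. ∎

### A.3 Proof of Theorem 3.2

We show that the nonlinear terms have a small total effect, even relative to $\pi_k$. Assume $|\theta_0-\theta^*|\le r_0$ and work on $\Omega_N$.

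Since $\beta_k=\gamma_k$, we have $E_k-E_{k-1}=\gamma_k(|e_{k-1}|-E_{k-1})$, with $E_0=0$. Therefore
$$\sum_{k\le\ell}\gamma_kE_{k-1}\le\sum_{k\le\ell}\gamma_k|e_{k-1}|,\qquad E_k\le E_{k-1}+|e_{k-1}|.$$
Next, $u_k\ge\gamma_k^2/\bar M$. Treating $\gamma_k\le1/2$ and $\gamma_k>1/2$ separately gives $q_k\ge\min\{1/2,\,m/(m+4\bar M)\}$. With (10), we conclude that for a constant $C_1$ depending only on the model,
$$\sigma:=\sum_{k\le\ell}\frac{\gamma_k\varepsilon_k}{q_k}\le C_1\bar M(|e_0|+\ell\delta).\tag{11}$$

Put $x_k=e_k/\pi_k$ and $W_k=2\sum_{j\le k}\rho^{-n_j}|\bar\xi^j|$. By (9) and Lemma A.1,
$$|x_k-q_k^{-1}L_kx_{k-1}|\le\frac{\gamma_k\varepsilon_k}{q_k}|x_{k-1}|+W_k-W_{k-1}.$$
The matrix $q_k^{-1}L_k$ has norm one and satisfies $Pq_k^{-1}L_k=P$. If $\sigma\le1$, the discrete Gronwall inequality gives the first bound below, and summing the projected increments gives the second:
$$|x_k|\le3(|e_0|+W_k),\qquad|Px_k-Pe_0|\le3\sigma|e_0|+4W_k.\tag{12}$$

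Take $C_0\ge\max\{1/r_0,12C_1\}$. Since $D\le|\theta_0-\theta^*|$, condition (2) implies $|\theta_0-\theta^*|<1/(C_0\bar M)\le r_0$. By (2) and (11),
$$\sigma\le\tfrac1{12}+o(1),\qquad3\sigma|e_0|\le\tfrac D4+o(1),\qquad|Pe_0|\ge D-\delta.$$
Thus, for large $N$ and all $k\le\ell$,
$$|e_k|\ge\pi_k(D/2-4W_k).$$

Let $n=K_N-t$ and $W=2\sum_{j\ge1}\mathbf 1\{n_j\le n\}\rho^{-n_j}|\bar\xi^j|$. The $n_j$ are distinct integers, and $n_j$ is $\mathcal F_{j-1}$-measurable. So (8) gives
$$\mathbb EW\le CN^{-1/2}\rho^{-n}=C\rho^t.$$
For large $N$, the inequality $n_k\le n$ implies $k\le\ell$. On $\Omega_N\cap\{W\le D/16\}$, every such $k$ satisfies
$$|e_k|\ge\rho^nD/4=N^{-1/2}\rho^{-t}D/4.$$
Markov's inequality for $W$ completes the proof, after enlarging $C_0$. ∎

### A.4 Proofs of Theorems 3.3 and 3.6

*First phase of Theorem 3.3.* Let $u^*=\gamma^*/(2-\gamma^*)$. Then
$$1-\frac{\gamma^*}{1+mu^*}=\rho,\qquad u_k-u^*=(1-\gamma^*)^{2(k-1)}(1-u^*)\quad(k\ge2).$$
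Thus $q_k\le\rho+m(u_k-u^*)$ for $k\ge2$, and $\pi_K\le C\rho^K\le CN^{-1/2}$. By (11), we have $\sigma\le1$ when $\theta_0$ is close to $\theta^*$ and $N$ is large. Then (12) gives $\sqrt N|e_K|\le C(|e_0|+W_K)$ on $\Omega_N$. By (8), $\mathbb EW_K\le C$.

*First phase of Theorem 3.6.* Here $c_{jk}=u_k=1/k$ and $q_k=m/(m+k)$. For large $N$ we have $\ell\delta\le1$. On $\Omega_N$, for $k\le\ell$, (10) gives
$$E_k\le C/k,\qquad|e_{k-1}|\le(1-\lambda/2)^{k-1}|e_0|+4\delta/\lambda\le C/k.$$
Hence $\varepsilon_k\le C/k$. By (9) and (10),
$$|e_k|\le\min\{C/k,\,1-\lambda/2\}\,|e_{k-1}|+2|\bar\xi^k|,$$
and therefore
$$|e_K|\le\frac{C^K}{K!}|e_0|+2\sum_{j\le K}(1-\lambda/2)^{K-j}|\bar\xi^j|.$$
We have $C^K/K!=N^{-c+o(1)}=o(N^{-1/2})$. By (8), the sum has expectation $O(N^{-1/2})$.

*Second phase of both theorems.* Fix $n$ and let $1\le j\le n$. By (10), $e_{K+j}=O_P(N^{-1/2})$. Since $\beta_{K+1}=1$, the earlier scores are erased. Thus $u_{K+j}=1/j$ and $\varepsilon_{K+j}=o_P(1)$, so that
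$$I_{K+j}=\mathrm{Id}+I_{\rm mis}/j+o_P(1).$$
Multiplying (9) by $j\,\mathrm{Id}+I_{\rm mis}$ gives
$$(j\,\mathrm{Id}+I_{\rm mis})e_{K+j}=((j-1)\mathrm{Id}+I_{\rm mis})e_{K+j-1}+\bar\xi^{K+j}+o_P(N^{-1/2}).$$
Summing over $j$, we obtain
$$\sqrt N|e_{K+n}|\le\frac mn\sqrt N|e_K|+\frac1n\Big|\sqrt N\sum_{j\le n}\bar\xi^{K+j}\Big|+o_P(1).$$
The variable $\sqrt N|e_K|$ is tight and does not depend on $n$. By (8), the second term has second moment at most $C/n$. This proves (3). ∎

### A.5 Proof of Theorem 3.4

*An inverse moment.* We first show that, for $X\sim\mathcal N(\mu,\mathrm{Id}_{p+6})$ with $p\ge1$,
$$\mathbb E\|X\|^{-4}\le(\|\mu\|^2+p)^{-2}.\tag{13}$$
Bounds of this type are classical; see Casella and Hwang (1982). Let $\omega=\|\mu\|^2$ and let $G$ be Poisson with mean $\omega/2$. Then $\|X\|^2$ is distributed as $\chi^2_{p+6+2G}$. Set
$$a_1=\mathbb E\frac1{p+2+2G},\qquad a_2=\mathbb E\frac1{(p+2+2G)(p+4+2G)}=\mathbb E\|X\|^{-4}.$$
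The identity $\omega\,\mathbb E\phi(G)=\mathbb E[2G\phi(G-1)]$ gives
$$\omega a_1=\mathbb E\frac{2G}{p+2G}\le1-pa_1,\qquad\omega a_2=\mathbb E\frac{2G}{(p+2G)(p+2+2G)}\le a_1-pa_2.$$
Together these prove (13).

*The total length of the steps.* In model (1), $J_i^k=y_i-\theta_{k-1}+\sqrt m\,\zeta_i^k$, where the vector $\zeta^k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. Fix a subspace of $\mathbb R^N$ of dimension $N-2$, orthogonal to $y$ and to $(1,\dots,1)$. Let $B_k$ be the projection of $\Delta^k$ on it, and let $w_k=\|B_k\|^2/N$. Almost surely, $0<w_k\le I_k$ for $k\ge1$.

Given $\mathcal F_{k-1}$, the vector $B_k$ is Gaussian with mean $(1-\gamma_k)B_{k-1}$ and covariance $m\gamma_k^2\,\mathrm{Id}$. With $m'=m(1-8/N)$, inequality (13) gives
$$\mathbb E[w_k^{-2}\mid\mathcal F_{k-1}]\le\tilde w_k^{-2},\qquad\tilde w_k=(1-\gamma_k)^2w_{k-1}+m'\gamma_k^2.\tag{14}$$
Let $h_k=\gamma_k/\tilde w_k$. For $k\ge2$, the inequality $x^2w\ge2x-1/w$ yields
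$$\tilde w_k^{-1}=(\tilde w_k^{-1}-h_k)^2w_{k-1}+m'h_k^2\ge2(\tilde w_k^{-1}-h_k)-w_{k-1}^{-1}+m'h_k^2.$$
By (14) and Jensen's inequality,
$$\mathbb E[w_k^{-1}\mid\mathcal F_{k-1}]-w_{k-1}^{-1}\le2h_k-m'h_k^2\le1/m'.$$
This also holds for $k=1$ with the convention $w_0^{-1}=0$, since $\tilde w_1=m'$. By induction, it shows that $w_k^{-1}$ and $h_k^2$ are integrable.

Put $\tau_n=\min(\tau,n)$ and $S_p=\mathbb E\sum_{k\le\tau_n}h_k^p$. Summing up to $\tau_n$ and using the Cauchy–Schwarz inequality gives $m'S_2\le2S_1\le2(S_2\,\mathbb E\tau_n)^{1/2}$. Hence
$$S_1\le\frac2{m'}\mathbb E\tau_n,\qquad S_2\le\frac4{m'^2}\mathbb E\tau_n.\tag{15}$$

*The error.* We have $v_k=-e_{k-1}+\sqrt{m/N}\,G_k$, where $G_k=\sqrt N\bar\zeta^k$ is standard Gaussian and independent of $(\mathcal F_{k-1},B_k)$. For $k\le\tau$ we have $|e_{k-1}|>r$, and so
$$|e_k|\ge(1-X_k)|e_{k-1}|,\qquad X_k=\gamma_k(1+\nu|G_k|)/w_k.$$
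By (14), $\mathbb E[X_k^p\mid\mathcal F_{k-1}]\le(1+\nu)^ph_k^p$ for $p=1,2$.

Let $\phi(e)=\min\{\Lambda,\log_+(|e|/r)\}$. For $k\le\tau$,
$$\phi(e_{k-1})-\phi(e_k)\le X_k+4\Lambda X_k^2.$$
Indeed, if $X_k\le1/2$, then $-\log(1-X_k)\le X_k+X_k^2$. Otherwise the right side exceeds $\Lambda$. Summing and using (15), we get
$$\Lambda-\mathbb E\phi(e_{\tau_n})\le(\alpha+4\Lambda\alpha^2)\,\mathbb E\tau_n.$$
We may assume $\mathbb E\tau<\infty$. Then $\mathbb E\phi(e_{\tau_n})\to0$ as $n\to\infty$, and the result follows. ∎

### A.6 Proof of Proposition 3.5

*The recursion.* Put $h_k=\gamma_k/(\lambda I_k)$. We have $\lambda v_k=\bar z^k-\theta_{k-1}$ and $e_k=e_{k-1}+\lambda h_kv_k$, so $\bar z^k-\theta_k=\lambda(1-h_k)v_k$. Averaging (5) over $i$ gives
$$v_{k+1}=\tfrac12(h_k-1)v_k-\tfrac32e_k+\omega_{k+1},\qquad\omega_{k+1}\sim\mathcal N(0,3m/(4N)).$$
Thus $x_k=(e_{k-1},v_k)^\top$ satisfies
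$$x_{k+1}=T(h_k)x_k+(0,\omega_{k+1})^\top,\qquad T(h)=\begin{pmatrix}1&\lambda h\\-\frac32&\frac{h-1}2-\frac{3\lambda h}2\end{pmatrix}.$$
Also, $v_1=-e_0+\omega_1$ with $\omega_1\sim\mathcal N(0,m/N)$.

*The choice of the step.* Define
$$u(\gamma)=\frac{\gamma(1+\gamma)}{(2-\gamma)(3-\gamma)},\qquad h(\gamma)=\frac{\gamma}{\lambda(1+mu(\gamma))}.$$
Then $h(1)=1$, and $h(1/3)=10/(3+27\lambda)\ge3$. By continuity, choose $\gamma\in[1/3,1]$ with $h:=h(\gamma)=1+2\varrho^2$.

The matrix $T(h)$ has determinant $\varrho^2$ and trace $1+\varrho^2-3\lambda h/2$. Since $(1-\varrho)^2=\lambda<3\lambda h/2<1$, its eigenvalues are non-real and have modulus $\varrho$. Fix a norm on $\mathbb R^2$ in which $\|T(h)\|=\varrho$. Then
$$\|x_{k+1}\|\le\varrho(1+C|h_k-h|)\|x_k\|+C|\omega_{k+1}|.\tag{16}$$

*The preconditioner.* Subtracting its average over $i$ from (5) shows that
$$J_i^k=v_k+(y_i-\bar y)+\sqrt m\,(\eta_i^k-\bar\eta^k).$$
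Here the sequences $(\eta_i^k)_k$ are independent of each other and of the data. Each is centered Gaussian with covariances $(-1/2)^{|j-l|}$.

As in Lemma A.2, Chebyshev's inequality gives an event of probability tending to one on which, for all $k\le\ell$, we have $|\omega_k|\le\delta$ and
$$I_k=\Big(\sum_jc_{jk}v_j\Big)^2+1+m\sum_{j,l}c_{jk}c_{lk}(-\tfrac12)^{|j-l|}+O(\delta).$$
Summing the geometric series shows that the double sum is $u(\gamma)+O((2/3)^k)$. It is also nonnegative, so $I_k\ge1/2$ for large $N$. Since $c_{jk}\le(2/3)^{k-j}$, Jensen's inequality gives, for a constant $C_2$,
$$\Gamma_k:=\sum_{j\le k}|h_j-h|\le C_2\Big(1+\sum_{j\le k}v_j^2+\ell\delta\Big).\tag{17}$$

Suppose that $\Gamma_{k-1}\le2C_2$. Then (16) gives, for $j\le k$,
$$\|x_j\|\le C\Big(\varrho^j|e_0|+\sum_{l\le j}\varrho^{j-l}|\omega_l|\Big).\tag{18}$$
Hence $\sum_{j\le k}v_j^2\le C(e_0^2+\ell\delta^2)$. If $|e_0|$ is small and $N$ is large, (17) gives $\Gamma_k\le2C_2$. By induction, (18) holds for all $j\le\ell$. At $j=K+1$, its right side is $O_P(N^{-1/2})$, which proves the claim. ∎
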